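# Beyond the Average Mode: A Network- and Inertia-Independent Certificate for the Frequency Nadir at Every Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The next-generation grid code of Häberle et al. estimates the nadir of the average-mode frequency, over a finite horizon, as 2.5 times the largest device gain. This paper asks whether any such fixed factor holds at the individual buses, on every network and for all time. We use the same linearized active-power–frequency model, with quasi-stationary lines and a symmetric Laplacian with nonnegative weights. For swing devices with positive damping, with or without first-order turbines, a step disturbance $p$ never moves any bus frequency by more than $2.5\|p\|_1/d_{\min}$, where $d_{\min}$ is the smallest damping coefficient. The bound does not depend on the inertias, the turbine parameters, or the size, topology and strength of the network. For general devices meeting the code's passivity conditions, it holds with the passivity index in place of $d_{\min}$ and an extra factor $1+\ln K$, where $K$ bounds a normalized slope of the device frequency responses. This logarithm cannot be removed: the original conditions allow arbitrarily large nadirs on an unbounded horizon. The result also fails for general passive networks, so it is not a consequence of passivity alone.

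## I. Introduction

Grid codes are verified one device at a time, while the limits they protect concern the interconnected system. The Next Generation Grid Code (NGGC) of Häberle, Zhuang, He, Huang, Hug and Dörfler [1] links the two through envelopes on each device's Nyquist plot. Its stability certificate covers the full network. Its nadir certificate covers the average mode and contains a factor 2.5, obtained by evaluating a logarithmically divergent integral for a 5 Hz bandwidth and a 5 s horizon. Protection relays, however, respond to the frequency at their own bus.

This raises the following question. *Can interconnection amplify the frequency excursions of well-behaved devices without limit, or is there a fixed factor that no network exceeds?* The question is nontrivial already for first-order virtual synchronous machines (VSMs). Each has a monotone step response, but a network of light and heavy machines can store energy in many weakly damped modes and later return it to one light bus.

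This work shows that a fixed factor exists. Regarding *(i) guarantees*, we bound the step response between any two buses using two numbers per device: its passivity index and a new *shape index*. Droop control, VSMs and damped machines with first-order turbines all have shape index one. For them the factor we obtain is below 2.5, so the number in [1] becomes rigorous at every bus, although for a different reason. Regarding *(ii) limits*, we show that no fixed factor exists if the shape index is unrestricted, if the network is only assumed passive, or if the bound uses only the damping of the disturbed bus.

The closest earlier results assume proportional devices, so that the Laplacian eigenvectors decouple the dynamics. In that setting, Paganini and Mallada [2] compute the nadir of the system frequency, Guo, Zhao and Low [3] bound bus nadirs by modal sums, and Jiang, Min and Zhang [4] compute the worst bus nadir for norm-bounded disturbances. These results are sharper than ours where they apply. For non-proportional devices, Min, Pates and Mallada [5] control the distance to the average mode in tightly connected networks. Certificates independent of network size are available for stability [6]–[8] and for frequency-domain gains of mass chains [9]. To our knowledge, no earlier bus-level nadir bound is uniform over both the network and non-proportional inertias, even for the swing equation.

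Section II fixes the model. Section III states the certificate and its limits, and Section IV turns it into a grid-code clause. Section V evaluates standard devices and Section VI concludes. Proofs are in the appendices.

## II. Power System Model

### A. Network Dynamics

As in [1], a connected Kron-reduced network with $n$ buses maps frequency deviations to active powers through $L/s$, where $L$ is symmetric and
$$v^\top Lv=\sum_{i<k}\ell_{ik}(v_i-v_k)^2,\qquad \ell_{ik}=\ell_{ki}\ge0 .$$
Nothing else is assumed about $L$. Voltage dynamics are decoupled and are not considered.

### B. Device Dynamics

Device $i$ maps its power imbalance to its frequency through a real rational function $D_i(s)$, written $D_i^{\rm pf}$ in [1]. For a reference disturbance $\Delta p$, the frequency code of [1] requires:

- **(1-i)** $D_i$ is stable and strictly proper;
- **(1-ii)** $\operatorname{Re}D_i(\mathrm j\omega)>0$ for $\omega\ge0$;
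- **(1-iii)** $\angle D_i(\mathrm j\omega)\in[-\pi/2,\pi/6]$ for $\omega\ge0$;
- **(1-iv)** $|D_i(\mathrm j\omega)|\le\varepsilon_{\rm f}$ for $\omega\ge\omega_{\rm bw}$;
- **(1-v)** $\|D_i\|_\infty\le\Delta f_{\max}/(2.5\,\Delta p)$;
- **(1-vi)** $|D_i(0)|\le\Delta f_{\rm ss,max}/\Delta p$;
- **(1-vii)** $|\lim_{s\to\infty}sD_i(s)|\le\Delta\dot f_{\max}/\Delta p$;
- **(1-viii)** $\operatorname{Re}[D_i(\mathrm j\omega)^{-1}]\ge\eta_{\rm f}>0$ for $\omega\ge0$.

We call a device *admissible*, with passivity index $\eta_i$, if
$$D_i(s)^{-1}=m_is+R_i(s),\qquad m_i\ge0,\qquad \operatorname{Re}R_i(\mathrm j\omega)\ge\eta_i>0\ \ \forall\omega, \tag{1}$$
with $R_i$ proper and stable. Conditions (1-i) and (1-ii) make $D_i$ positive real, of relative degree one, and free of zeros in the closed right half-plane. Together with (1-viii), they therefore imply (1) with $m_i>0$ and $\eta_i=\eta_{\rm f}$. A *swing device* has constant $R_i=d_i$.

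The *shape index* of an admissible device is
$$K_i=\sup_{\omega\ge0}\frac{\left|\frac{d}{d\omega}\big(\omega R_i(\mathrm j\omega)\big)\right|}{\operatorname{Re}R_i(\mathrm j\omega)}\in[1,\infty). \tag{2}$$
An envelope restricts where a Nyquist curve lies, whereas (2) restricts how fast it is traversed. The index does not involve $m_i$ and is unchanged by rescaling gain or time. We write
$$\eta=\min_i\eta_i,\qquad K=\max_iK_i .$$

### C. Interconnected System

A step disturbance $p\in\mathbb R^n$ produces $\Delta f(s)=G(s)p$, where
$$G(s)=\big(\operatorname{diag}(A_i(s))+L\big)^{-1},\qquad A_i(s)=m_is^2+sR_i(s). \tag{3}$$
Let $x_{ik}=\mathcal L^{-1}\{G_{ik}\}$ be the frequency at bus $i$ after a unit step at bus $k$.

For $\operatorname{Re}s>0$, the Hermitian part of $\operatorname{diag}(D_i^{-1})+L/s$ is at least $\operatorname{diag}(\eta_i)$. Hence $v=sG(s)e_k$ satisfies $\sum_l\eta_l|v_l|^2\le|v_k|$, which gives
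$$|G_{ik}(s)|\le\frac1{|s|\sqrt{\eta_i\eta_k}}. \tag{4}$$
In particular, the closed loop $sG$ is proper and stable. The right side of (4) is not integrable in frequency, which is the source of the divergence in [1].

## III. Bus-Level Certification

### A. Nadir Certificate

**Theorem 1.** *For every network of Section II-A, all admissible devices, and all buses $i,k$,*
$$\sup_{t>0}|x_{ik}(t)|\le\sqrt{\gamma_i\gamma_k},\qquad \gamma_i=\frac{2.5}{\eta_i}\Big(1+\ln\frac{K\eta_i}{\eta}\Big). \tag{5}$$
*In particular, for every step disturbance $p$,*
$$\max_i\,\sup_{t>0}|\Delta f_i(t)|\le\frac{2.5\,(1+\ln K)}{\eta}\,\|p\|_1. \tag{6}$$

The bound (5) is nearly local. All devices other than those at $i$ and $k$ enter only through a logarithm.

The idea of the proof (Appendix A) is as follows. An oscillation much faster than $1/t$ survives until time $t$ only if it is stored at buses of large inertia. Let $b$ be the effective susceptance between the disturbed bus and these heavy buses. Far above the frequency $b/\eta$, most of the power is dissipated before it reaches them. Far below $b/\eta$, they hold the disturbed bus nearly still. Only a band of bounded logarithmic width remains, and this removes the divergence.

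### B. Limits of Certification

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) (Shape.) For every $K\ge1$, some single admissible device with $\eta_1=1$ and $K_1\le K$ has $\sup_tx_{11}(t)\ge c\ln K-C$. Moreover, for any positive values of the limits in (1-i)–(1-viii), there are devices meeting all eight conditions whose step responses have arbitrarily large peaks.*

*(b) (Remote damping.) For every $\delta\ge1$, some star network of swing devices, with damping $\delta$ at bus 1 and damping $1$ elsewhere, has $\sup_tx_{11}(t)\ge(c\ln\delta-C)/\delta$.*

*(c) (Signs of the weights.) For every $n\ge3$, there are swing devices with unit damping and a symmetric matrix $L\succeq0$ with $L\mathbf 1=0$, with weights allowed to be negative, such that $\sup_tx_{11}(t)\ge c\ln n-C$.*

The proof is in Appendix B. By (a) and (b), the dependence of (5) on $K$ and its dependence on $\eta_i/\eta$ each have the correct order. In (c) the network $L/s$ is passive, so no argument that uses only passivity of the network can prove Theorem 1.

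**Remark 1.** The peaks in (a) may occur after the 5 s horizon used in [1]. They show that this horizon cannot be dropped, and they do not contradict an estimate restricted to it.

**Remark 2.** For $K=1$, the proof gives the factor $2.476$ in (6), and a single swing device shows that the factor is at least $1$. We do not determine its optimal value.

## IV. A Bus-Level Grid Code

Theorem 1 suggests one further clause, which each device can verify on its own:

- **(1-ix)** $\;2.5\,(1+\ln K_i)\,\Delta p\le\eta_{\rm f}\,\Delta f_{\max}$.

**Corollary 1 (Frequency Regulation).** *Suppose every device satisfies (1-i), (1-ii) and (1-vi)–(1-ix). Then, on every network of Section II-A and for every step with $\|p\|_1\le\Delta p$, every bus satisfies*
$$\sup_{t>0}|\Delta f_i(t)|\le\Delta f_{\max},\qquad |\Delta f_i(\infty)|\le\Delta f_{\rm ss,max},\qquad \sup_{t>0}|\Delta\dot f_i(t)|\le\Delta\dot f_{\max}.$$

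The nadir bound is the new part. The other two follow from matrix versions of the arguments in [1] (Appendix C).

## V. Case Studies

### A. Droop Control and VSMs

For $D_i=1/(m_is+d_i)$ we have $K_i=1$ and $\eta_i=d_i=1/\|D_i\|_\infty$. In a network of such devices, condition (1-v) exactly as written in [1] therefore guarantees the nadir limit at every bus and for all time. Likewise, if (1-vi) holds with the usual limit of 0.2 Hz, no bus deviates by more than 0.5 Hz under the reference disturbance, however inertia is allocated.

### B. Machines with Turbines

Let $R_i(s)=d_i+\sum_\nu r_\nu/(1+\tau_\nu s)$ with $d_i>0$ and $r_\nu,\tau_\nu\ge0$. This includes first-order non-reheat and reheat turbine models. At $s=\mathrm j\omega$,
$$|(sR_i)'|=\Big|d_i+\sum_\nu\frac{r_\nu}{(1+\tau_\nu s)^2}\Big|\le d_i+\sum_\nu\frac{r_\nu}{1+\tau_\nu^2\omega^2}=\operatorname{Re}R_i .$$
Thus $K_i=1$, and any mixture of such machines with droop converters and VSMs satisfies
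$$|\Delta f_i(t)|\le2.5\,\|p\|_1/\min_kd_k .$$
This bound gives no credit for turbine gain, so it can be very conservative for machines with little instantaneous damping.

### C. Washout Damping

Let $R_i(s)=d+r\tau s/(1+\tau s)$ with $d,r,\tau>0$, and put $y=\tau\omega$. At $s=\mathrm j\omega$,
$$|(sR_i)'|\le d+r\,\frac{y\sqrt{4+y^2}}{1+y^2}\le\operatorname{Re}R_i+r .$$
Hence $K_i\le1+r/d$ for every $\tau$, and the certificate grows at most logarithmically with the washout gain.

## VI. Conclusion

In the linearized model of [1], damping at every device and a bound on the shape index limit the frequency excursion at every bus, uniformly over networks, inertias and time. The guarantee uses the signs of the line weights, and the eight original conditions alone do not provide it. The optimal factor for swing devices remains open, as do extensions to line dynamics and voltage coupling.

## Appendix A: Proof of the Nadir Certificate

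We bound $x_{ik}$ by an integral of $|G'_{ik}|$, as in proofs of the Kreiss matrix theorem [10]. The main work is to bound that integral independently of $n$, $L$ and the $m_i$.

Fix $t_0>0$. Replacing $(m_i,R_i(s),L)$ by $\eta^{-1}(m_i/t_0,\,R_i(s/t_0),\,t_0L)$ turns $x(t)$ into $\eta\,x(t_0t)$ and $\eta_i$ into $\eta_i/\eta$, and it preserves $K_i$. It therefore suffices to bound $x_{ik}(1)$ when $\eta=1$.

### A. Extension to the Right Half-Plane

Put $B_i(s)=sR_i(s)$ and $\beta_i(s)=\operatorname{Im}B_i(s)/\operatorname{Im}s$.

**Lemma 1.** *In the open first quadrant, $\beta_i\ge\eta_i$ and $|B_i'|\le K_i\beta_i$.*

*Proof.* We omit the index on $B$ and $\beta$. Write $B(s)=r_\infty s+r_0+U(sI-F)^{-1}V$, with real matrices, $F$ Hurwitz and $r_\infty\ge\eta_i$. Then
$$\beta(s)=r_\infty-U(sI-F)^{-1}(\bar sI-F)^{-1}V .$$
So $\beta$ is continuous on the closed quadrant. It equals $B'$ on the real axis and $\operatorname{Re}R_i$ on the imaginary axis. Both $\beta$ and $B'$ are $r_\infty+O(|s|^{-2})$ at infinity.

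The harmonic function $\operatorname{Im}(B-\eta_is)$ is nonnegative on both axes and has nonnegative lower limit at infinity. Hence $\beta\ge\eta_i$.

For the second claim we use Ahlfors' argument [11]. The continuous function $\Psi=|B'|/\beta$ equals $1$ on the real axis and at infinity, and is at most $K_i$ on the imaginary axis. At interior points with $B'\ne0$,
$$\nabla^2\ln\Psi=\frac{\Psi^2-1}{(\operatorname{Im}s)^2}.$$
This excludes an interior maximum larger than $1$, so $\Psi\le K_i$. ∎

### B. Power Balance

For the rest of this appendix, $s=1+\mathrm j\omega$ with $\omega>0$. Fix a bus $k$ and set
$$u=G(s)e_k,\qquad P_l=\omega\,(\beta_l+2m_l)\,|u_l|^2,\qquad \phi_k=-\operatorname{Im}G_{kk}(s).$$
Since $\operatorname{Im}A_l=\omega(\beta_l+2m_l)$, the imaginary part of $u^*(\operatorname{diag}(A_l)+L)u=\bar u_k$ gives $\sum_lP_l=\phi_k$. Also $P_l\ge\omega|u_l|^2$, because $\beta_l\ge1$.

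Let $w_l=2m_l/(1+2m_l)$, so that $2m_l\le w_l(\beta_l+2m_l)$. By Lemma 1,
$$|A_l'|\le2m_l|s|+K\beta_l\le(\beta_l+2m_l)\big(K+(|s|-1)w_l\big).$$
Therefore
$$\sum_l|A_l'||G_{lk}|^2\le Q_k:=E_k+(K-1)\frac{\phi_k}\omega,\qquad E_k:=\frac1\omega\Big(\phi_k+(|s|-1)\sum_lw_lP_l\Big).$$
Since $G$ is symmetric, $G_{ik}'=-\sum_lA_l'G_{li}G_{lk}$. The Cauchy–Schwarz inequality gives
$$|G'_{ik}(s)|\le\sqrt{Q_iQ_k}. \tag{7}$$

### C. Two Network Estimates

For a nonempty set $H$ of buses with $k\notin H$, define the effective susceptance
$$b=\min\{h^\top Lh:\ h_k=0,\ h|_H=1\}>0 .$$
Put $b=0$ if $H$ is empty and $b=\infty$ if $k\in H$. Let $q_b=b/\sqrt{b^2+\omega^2}$, with $q_\infty=1$, and let $P(H)=\sum_{l\in H}P_l$.

The first estimate says that little power reaches $H$ when $\omega\gg b$. It is a commutator estimate in the spirit of [12], with the equilibrium potential as weight. The property of current flows that it uses is classical [13].

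**Lemma 2.** $P(H)\le q_b\,\phi_k$.

*Proof.* The cases $b=0$ and $b=\infty$ are trivial. Otherwise let $h$ be the minimizer. Then $0\le h\le1$, $(Lh)_l=0$ for $l\notin H\cup\{k\}$, and $b=\sum_{l\in H}(Lh)_l=-(Lh)_k$.

Put $c_{lr}=\ell_{lr}\max\{h_r-h_l,0\}$. For $\vartheta\in(0,1)$, summing $Lh$ over $\{h<\vartheta\}$ gives
$$\sum_{h_l<\vartheta\le h_r}c_{lr}=b .$$
Taking $\vartheta$ just above or just below a value of $h$ shows that every row sum and every column sum of $(c_{lr})$ is at most $b$. The rows indexed by $H$ vanish.

Multiply row $l$ of $(\operatorname{diag}(A_l)+L)u=e_k$ by $h_l\bar u_l$, sum over $l$, and take imaginary parts. Since $h_k=0$,
$$P(H)\le\sum_lh_lP_l=\sum_{l,r}c_{lr}\operatorname{Im}(\bar u_ru_l)\le b\Big(\sum_{l\notin H}|u_l|^2\Big)^{1/2}\Big(\sum_r|u_r|^2\Big)^{1/2}.$$
Using $P_l\ge\omega|u_l|^2$, we obtain
$$\omega^2P(H)^2\le b^2\big(\phi_k-P(H)\big)\phi_k\le b^2\big(\phi_k^2-P(H)^2\big),$$
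which is the claim. ∎

The second estimate says that heavy buses restrain bus $k$ when $b$ is large. Write $\delta=\eta_k\ge1$ and $g_{\alpha,\mu}(z)=1/(\alpha z+\mu z^2)$.

**Lemma 3.** *Let $H\neq\emptyset$, let $m_l\ge\mu>0$ on $H$, and let $z>0$ be real. If $k\in H$, then $G_{kk}(z)\le g_{\delta,\mu}(z)$. If $k\notin H$, then*
$$G_{kk}(z)\le\frac1{\delta z+b}+g_{\delta+1,\mu}(z).$$

*Proof.* We have $A_l(z)\ge m_lz^2+\eta_lz$ and
$$G_{kk}(z)^{-1}=\min_{v\in\mathbb R^n,\ v_k=1}\Big(\sum_lA_l(z)v_l^2+v^\top Lv\Big).$$
The first claim follows by keeping only the term $l=k$.

For the second, put $a=z+\mu z^2$ and $\vartheta=\min\{1,\max_{l\in H}|v_l|\}$. The buses in $H$ contribute at least $a\vartheta^2$. If $\vartheta<1$, the vector $\max\{v,\vartheta\}$ equals $1$ at $k$ and $\vartheta$ on $H$. Truncation does not increase the Laplacian form, so $v^\top Lv\ge b(1-\vartheta)^2$. This also holds for $\vartheta=1$.

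Minimizing over $\vartheta$ gives $G_{kk}(z)\le\psi(1/a+1/b)$, where $\psi(r)=r/(1+\delta zr)$. The claim follows because $\psi$ is subadditive. ∎

### D. Transfer from the Real Axis

Lemma 2 concerns a vertical line and Lemma 3 the real axis. To combine them, consider real rational, strictly proper functions $g$ that are analytic for real part at least $1$ and satisfy $\operatorname{Im}g(1+\mathrm j\omega)\le0$ for $\omega>0$. The function $G_{kk}$ and the bounds in Lemma 3 are of this kind. Define
$$I_b[g]=\frac2\pi\int_0^\infty\frac{-\operatorname{Im}g(s)}{\omega}\Big(1+(|s|-1)q_b\Big)\,d\omega .$$
This is additive in $g$ and nondecreasing in $b$.

**Lemma 4.** *For such functions, $I_0[g]=g(1)$. If $g\le\tilde g$ on $[1,\infty)$, then $I_b[g]\le I_b[\tilde g]$ for all $b\in[0,\infty]$.*

*Proof.* Cauchy's formula gives
$$g(1+y)=\frac2\pi\int_0^\infty\frac{-\omega\operatorname{Im}g(s)}{\omega^2+y^2}\,d\omega,\qquad y\ge0 .$$
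For $0<b<\infty$, put $y(v,\vartheta)=(v^{-2}\cos^2\vartheta+b^2\sin^2\vartheta)^{1/2}$. Then
$$\frac{(|s|-1)q_b}{\omega^2}=\int_0^1\frac{b\,dv}{\sqrt{(v^{-2}+\omega^2)(b^2+\omega^2)}}=\frac{2b}\pi\int_0^1\!\!\int_0^{\pi/2}\frac{d\vartheta\,dv}{\omega^2+y(v,\vartheta)^2}.$$
By Tonelli's theorem,
$$I_b[g]=g(1)+\frac{2b}\pi\int_0^1\!\!\int_0^{\pi/2}g\big(1+y(v,\vartheta)\big)\,d\vartheta\,dv,$$
which is monotone in the values of $g$ on $[1,\infty)$. The case $b=0$ is Cauchy's formula at $y=0$, and $b=\infty$ follows by monotone convergence. ∎

We need two evaluations. First, the substitution $y=\omega/|s|$ gives
$$I_\infty[g_{\alpha,\mu}]=\frac2\pi\int_0^\infty\frac{(\alpha+2\mu)\,d\omega}{|s|\big((\alpha+\mu)^2+\mu^2\omega^2\big)}=\frac{2\sqrt{\alpha(\alpha+2\mu)}}{\pi\alpha(\alpha+\mu)}\operatorname{arcosh}\Big(1+\frac\alpha\mu\Big),$$
and hence
$$I_\infty[g_{\alpha,\mu}]\le\frac2{\pi\alpha}\operatorname{arcosh}\Big(1+\frac\alpha\mu\Big). \tag{8}$$
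Second, for $0<b<\infty$,
$$(|s|-1)q_b\le\min\{\omega,b\}\le\frac b\delta+\int_{b/\delta}^b\mathbf 1_{y<\omega}\,dy .$$
It follows that
$$\delta\,I_b\Big[\frac1{\delta z+b}\Big]=\frac2\pi\int_0^\infty\frac{1+(|s|-1)q_b}{(1+b/\delta)^2+\omega^2}\,d\omega\le1+\frac2\pi\int_{b/\delta}^b\frac{dy}y=1+\frac2\pi\ln\delta. \tag{9}$$

### E. Integration over Inertia Levels

**Lemma 5.** $\displaystyle J_k:=\frac e\pi\int_0^\infty E_k\,d\omega\le\frac{2.476+2.28\ln\eta_k}{\eta_k}$.

*Proof.* For $w\in(0,1)$, let $H_w=\{l:w_l>w\}$, with effective susceptance $b(w)$. Its buses have inertia larger than $\mu=w/(2(1-w))$. Since $\sum_lw_lP_l=\int_0^1P(H_w)\,dw$, Lemma 2 gives
$$J_k\le\frac e2\int_0^1I(w)\,dw,\qquad I(w):=I_{b(w)}[G_{kk}].$$
Put $\theta=\operatorname{arcosh}(1+2/\mu)=\operatorname{arcosh}(4/w-3)$. We use the inequality
$$\operatorname{arcosh}(1+\lambda y)\le\operatorname{arcosh}(1+y)+\ln\lambda\qquad(\lambda\ge1,\ y\ge0),$$
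which is immediate from the logarithmic form of $\operatorname{arcosh}$.

*1) $H_w$ is empty.* Then $\delta I(w)=\delta G_{kk}(1)\le1$ by (4).

*2) $k\in H_w$.* The doubling formula and $2+1/\mu=2/w$ give
$$2\operatorname{arcosh}\Big(1+\frac1\mu\Big)=\operatorname{arcosh}\Big(1+\frac2\mu\cdot\frac2w\Big)\le\theta+\ln\frac2w .$$
By Lemmas 3 and 4 and (8),
$$\delta I(w)\le\frac2\pi\operatorname{arcosh}\Big(1+\frac\delta\mu\Big)\le\frac1\pi\Big(\theta+\ln\frac2w+2\ln\delta\Big).$$

*3) $H_w$ is nonempty and $k\notin H_w$.* By Lemmas 3 and 4, (8) and (9),
$$\delta I(w)\le1+\frac2\pi\ln\delta+\frac{2\delta}{\pi(\delta+1)}(\theta+\ln\delta).$$
Here $2\delta/(\delta+1)=1+\tanh(\tfrac12\ln\delta)\le\min\{2,\,1+\tfrac12\ln\delta\}$.

In all three cases,
$$\delta I(w)\le\max\Big\{1,\frac1\pi\ln\frac2w\Big\}+\frac\theta\pi+\frac{8+\theta}{2\pi}\ln\delta .$$
The first term integrates over $(0,1)$ to $1+2e^{-\pi}/\pi$. Moreover,
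$$\Theta:=\int_0^1\theta\,dw=\int_0^\infty\frac{4\,d\theta}{3+\cosh\theta}=2\sqrt2\,\ln(1+\sqrt2)<2.493 .$$
The lemma follows from
$$\frac e2\Big(1+\frac{2e^{-\pi}+\Theta}\pi\Big)<2.476,\qquad \frac{e\,(8+\Theta)}{4\pi}<2.28. \qquad ∎$$

### F. Return to the Time Domain

*1) The case $K\le3$.* The Laplace transform of $t\,x_{ik}(t)$ is $-G_{ik}'$. Inversion at $t=1$, followed by (7), gives
$$|x_{ik}(1)|\le\frac e\pi\int_0^\infty|G'_{ik}|\,d\omega\le\Big(\frac e\pi\int_0^\infty Q_i\,d\omega\Big)^{1/2}\Big(\frac e\pi\int_0^\infty Q_k\,d\omega\Big)^{1/2}.$$
By Lemma 4 and (4),
$$\frac e\pi\int_0^\infty Q_k\,d\omega=J_k+\frac e2(K-1)G_{kk}(1)\le J_k+\frac{2.5\ln K}{\eta_k}.$$
The last step uses concavity of the logarithm and $e<2.5\ln3$. By Lemma 5 the right side is at most $\gamma_k$, and likewise for $i$.

*2) The case $K\ge3$.* Start from the improper integral
$$x_{ik}(1)=\frac e\pi\operatorname{Re}\int_0^\infty G_{ik}(s)e^{\mathrm j\omega}\,d\omega .$$
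Use (4) on $[0,K]$ and integrate by parts on $[K,\infty)$. This gives
$$|x_{ik}(1)|\le\frac e\pi\Big(\frac{\operatorname{arsinh}K+1/K}{\sqrt{\eta_i\eta_k}}+\int_K^\infty\sqrt{Q_iQ_k}\,d\omega\Big).$$
By (4), $\phi_k\le1/(\eta_k\omega)$, so $\int_K^\infty(K-1)\phi_k\,d\omega/\omega\le(1-1/K)/\eta_k$. The Cauchy–Schwarz inequality now yields $|x_{ik}(1)|\le\sqrt{\tilde\gamma_i\tilde\gamma_k}$, where
$$\tilde\gamma_k=J_k+\frac{e\,(1+\operatorname{arsinh}K)}{\pi\eta_k}.$$
We have $\frac e\pi(1+\operatorname{arsinh}K)\le2.5\ln K$. Indeed, at $K=3$ the left side is below $2.44$ and the right side is above $2.74$, and the left side has the smaller derivative. Thus $\tilde\gamma_k\le\gamma_k$.

This proves (5). Finally, $(a+\ln\delta)/\delta\le a$ for $a,\delta\ge1$. Hence $\gamma_i\le2.5(1+\ln K)/\eta$, and (6) follows by linearity. ∎

## Appendix B: Proof of the Limits of Certification

Throughout, $N\ge3$ is odd and $O(1)$ denotes a quantity bounded by an absolute constant. Bounded ranges of $K$ and $\delta$ are covered by enlarging $C$.

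### A. A Lossless Function with a Large Peak

We start from a continuous version of Fejér's classical bounded polynomials with large partial sums [14]:
$$S_0(s)=\frac1\pi\int_0^1\frac{1-v}v\Big(e^{-s(1-v)}-e^{-s(1+v)}\Big)dv .$$
For $\omega\ge0$,
$$|S_0(\mathrm j\omega)|=\frac2\pi\Big|\int_0^1(1-v)\frac{\sin\omega v}v\,dv\Big|=\frac2\pi\int_0^\omega\frac{1-\cos y}{y^2}\,dy\le1 .$$
Since $|S_0(s)|\le|s|$ in the right half-plane, the Phragmén–Lindelöf principle gives $|S_0|\le1$ there. The step response of $S_0$ is
$$\frac1\pi\int_0^1\frac{1-v}v\,\mathbf 1_{|t-1|<v}\,dv\ \ge\ -\frac{1+\ln|t-1|}\pi .$$

For $g=\mathcal L\{x\}$, consider the Post–Widder average [15]
$$W[g]=\frac{(-1)^{N-1}N^N}{(N-1)!}\,g^{(N-1)}(N)=\int_0^\infty x(t)\,\frac{N^Nt^{N-1}e^{-Nt}}{(N-1)!}\,dt\le\sup_tx(t).$$
The weight is a probability density with mean $1$ and variance $1/N$. Jensen's inequality and Cauchy's estimate give, respectively,
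$$W[S_0/s]\ge\frac{\ln N}{2\pi}-\frac1\pi,\qquad |W[g]|\le eN\max_{\Gamma}|g|, \tag{10}$$
where $\Gamma$ is the circle $|s-N|=N-1$. On $\Gamma$ we have $\operatorname{Re}s\ge1$ and $|s|\le2N$.

Apply Schur's algorithm [16] to $f_0=S_0$ in the variable $\zeta=(N-s)/(N+s)$. It writes
$$f_\nu=\frac{\rho_\nu+\zeta f_{\nu+1}}{1+\rho_\nu\zeta f_{\nu+1}},$$
and all $\rho_\nu$ lie in $(-1,1)$ because $S_0$ is real and not rational. Replace $f_N$ by $1$. The result is a real, stable all-pass function $S_N$ of degree $N$ with the same first $N$ Taylor coefficients at $s=N$ as $S_0$. Hence $W[S_N/s]=W[S_0/s]$. The recursion also gives $S_N(0)=1$ and $S_N(\infty)=(-1)^N=-1$.

Thus $Z=(1-S_N)/(1+S_N)$ is lossless positive real of degree $N$, with a zero at the origin and a pole at infinity. By Foster's theorem [17],
$$Z(s)=m_1s+\sum_{l=2}^{(N+1)/2}\frac{a_ls}{s^2+\omega_l^2},\qquad m_1,a_l,\omega_l>0 .$$
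Since $1/(1+Z)=(1+S_N)/2$, (10) gives
$$W\Big[\frac1{s(1+Z)}\Big]\ge\frac{\ln N}{4\pi}. \tag{11}$$

### B. Proof of Theorem 2(a)

Set
$$S(s)=\frac{S_N(s+1/N)}{2(1+s/N)},\qquad R=\frac1{1+S},\qquad D=\frac1{ms+R}.$$
The Schwarz–Pick inequality gives $|S_N'(s)|\le1/(2\operatorname{Re}s)$. Consequently $|2S-S_N|/|s|\le2/N$ on $\Gamma$, and $|sS'|\le N^2/2$ on the imaginary axis.

Since $|S|\le1/2$ in the closed right half-plane, there we have $\operatorname{Re}R\ge2/3$, $|R|\le2$ and $|\angle R|\le\pi/6$. On the imaginary axis $|(sR)'|\le2+2N^2$, so the shape index is at most $3+3N^2$.

As $m\to0$, $D\to1+S$ uniformly on $\Gamma$. For small $m>0$, (10) therefore gives
$$W[D/s]\ge\frac{\ln N}{4\pi}-O(1).$$
The first claim follows on multiplying $D$ by $2/3$ and taking the largest odd $N$ with $3+3N^2\le K$.

For the second claim, note that $D$ satisfies (1-i)–(1-iii), $\|D\|_\infty\le3/2$ and $\operatorname{Re}D^{-1}\ge2/3$. Multiplying $D$ by a positive constant independent of $N$ enforces (1-v), (1-vi) and (1-viii). Replacing $s$ by $\lambda s$, with $\lambda$ large, then enforces (1-iv) and (1-vii). This last step changes neither the other conditions nor the peak of the step response. Let $N\to\infty$. ∎

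### C. Proof of Theorem 2(b)

Give bus 1 inertia $m_1$ and damping $1$. For $l=2,\dots,(N+1)/2$, attach a leaf with line weight $a_l$, inertia $m_l=a_l/\omega_l^2$ and damping $\epsilon$. Then $G_{11}=1/(s(1+Z_\epsilon))$, where
$$Z_\epsilon=m_1s+\sum_l\Big(\frac s{a_l}+\frac1{m_ls+\epsilon}\Big)^{-1}$$
is positive real and $Z_0=Z$. For $\operatorname{Re}s>0$,
$$|\partial_\epsilon Z_\epsilon|\le\sum_l\Big|\frac{a_l/s}{a_l/s+m_ls+\epsilon}\Big|^2\le\frac{N|s|^2}{(\operatorname{Re}s)^2}.$$
Since $|1+Z_\epsilon|\ge1$, the function $G_{11}$ differs from $1/(s(1+Z))$ by at most $2\epsilon N^2$ on $\Gamma$. By (10) and (11),
$$W[G_{11}]\ge\frac{\ln N}{4\pi}-2e\,\epsilon N^3. \tag{12}$$
Take $\epsilon=1/\delta$ and the largest odd $N\le\delta^{1/3}$. Multiplying all inertias, dampings and weights by $\delta$ divides the response by $\delta$ and gives the claim. ∎

### D. Proof of Theorem 2(c)

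Take the same star with $N=2n-3$ and $\epsilon=N^{-3}$. It has $n-1$ buses; call its Laplacian $L_\star$. Multiply $\operatorname{diag}(A_l)+L_\star$ on both sides by $\Sigma=\operatorname{diag}(1,\epsilon^{-1/2},\dots,\epsilon^{-1/2})$. This leaves $G_{11}$ unchanged and makes every damping equal to $1$.

Add a bus $n$ with unit damping and inertia $m_n$, and define $L$ by the quadratic form
$$(v-v_n\mathbf 1)^\top\Sigma L_\star\Sigma\,(v-v_n\mathbf 1),\qquad (v,v_n)\in\mathbb R^{n-1}\times\mathbb R .$$
Then $L\succeq0$ and $L\mathbf 1=0$. By the Schur complement formula, the new $G_{11}$ converges to the old one uniformly on $\Gamma$ as $m_n\to\infty$. For large $m_n$, (10) and (12) give $\sup_tx_{11}(t)\ge\frac1{4\pi}\ln n-O(1)$. ∎

## Appendix C: Proof of the Grid-Code Guarantees

The nadir bound is (6), with $\eta_i=\eta_{\rm f}$, combined with (1-ix).

The closed loop $T=sG$ is stable by (4). Since the network is connected, $T(0)=\mathbf 1\mathbf 1^\top/\sum_iR_i(0)$. Each $R_i(0)=1/D_i(0)$ is positive, so (1-vi) gives the steady-state bound.

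Since all $m_i>0$, $T$ is strictly proper and $\dot x_{ii}(0^+)=1/m_i$. As $T$ is symmetric and positive real, $\operatorname{Re}T(\mathrm j\omega)\succeq0$. Applying the Cauchy–Schwarz inequality to
$$\dot x_{ik}(t)=\frac2\pi\int_0^\infty\operatorname{Re}T_{ik}(\mathrm j\omega)\cos(\omega t)\,d\omega$$
gives $|\dot x_{ik}(t)|\le1/\sqrt{m_im_k}$. Condition (1-vii) states that $1/m_i\le\Delta\dot f_{\max}/\Delta p$, which proves the bound on the rate of change of frequency. ∎
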